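\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{charact}[theorem]{Characterization}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal N}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp efficiency bounds for exponentiality tests based on monotone characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Desu's identity $X\eqd 2\min(X_1,X_2)$ is the simplest identity $X\eqd\omega(X_1,\dots,X_m)$, with $\omega$ nondecreasing and homogeneous, that holds for exponential samples. We determine how much local approximate Bahadur efficiency can be gained by using any other such identity, or a mixture of them. For tests based on a monotone seminorm of the difference of V-empirical Laplace transforms, the supremum is $1$ against Weibull and gamma alternatives. It is only $3/4$ against a linear failure rate, where Desu's identity is optimal for every fixed seminorm. Against the exponential mixture with negative weights and rate ratio $\beta>1$, it is $1$ exactly when $\beta$ is an integer. For Kolmogorov-type tests we find the suprema against Weibull and linear failure rate alternatives, about $0.391$ and $0.099$. Without monotonicity, we obtain the sharp bound $4/3-\sqrt3/\pi$ against a linear failure rate for non-degenerate V-statistics of order two whose kernel is centered, linearly bounded and homogeneous of degree one.
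\end{abstract}
{\small\textbf{keywords:} exponential distribution; Desu characterization; Bahadur efficiency; Laplace transform; random partitions}

\section{Introduction}

An analysis of lifetimes often starts by asking whether a constant failure rate is adequate. Many tests of this hypothesis rest on an equality in distribution (see the survey \cite{survey}). The simplest one is Desu's \cite{desu},
\begin{equation}\label{desu}
X\eqd 2\min(X_1,X_2).
\end{equation}
Its two sides are compared through empirical distribution functions in \cite{angus}, \cite{nik2010} and, recently, \cite{guo}. V-empirical Laplace transforms were used by Milo\v sevi\'c and Obradovi\'c \cite{MO}, who integrated their difference, and by Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{CMO}, who took its weighted $L^2$ and $L^\infty$ norms.

As in \cite{CMO}, we assess tests by approximate Bahadur efficiency. Suppose that under the null hypothesis $\sqrt n\,T_n$ has a limit $T$ with $\log P(T>u)\sim-u^2/(2\tau^2)$, and that $T_n\to b(\theta)$ under an alternative $G_\theta$. The approximate slope is $b(\theta)^2/\tau^2$. By \emph{efficiency} we mean
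\[
e_T=\lim_{\theta\to0}\frac{b(\theta)^2}{2\tau^2K(\theta)},
\]
where $K(\theta)$ is the Kullback--Leibler distance from $G_\theta$ to the exponential family.

The tables in \cite{CMO} show two weak points of the tests built on \eqref{desu}. The Laplace tests reach only $0.652$ against a linear failure rate (LFR), and the Kolmogorov-type test does poorly against all four alternatives considered. It is natural to ask whether another weight or another identity would help.

Earlier studies treat one identity, or a one-parameter family, at a time. The closest in spirit is by Litvinova and Nikitin \cite{litvinova}, who varied the coefficients in P\'olya's characterization of the normal law and found equal coefficients to be the worst choice against a shift. The reverse problem, finding the alternatives for which a given test is locally optimal, is treated in \cite[Ch.~6]{book}. We know of no earlier sharp bound over a class of characterizations of unbounded order.

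Our aim is to obtain such bounds for all monotone analogues of \eqref{desu}. For Laplace tests the answer depends on the alternative. Against LFR, no such identity improves on \eqref{desu}, and no choice of weight or monotone seminorm exceeds the efficiency $3/4$ of the Gini test \cite{gini}. Against the other three alternatives of \cite{CMO}, explicit identities bring the efficiency arbitrarily close to one. The Kolmogorov-type tests remain behind the Lilliefors test against Weibull and LFR alternatives, whichever monotone identity is used.

Section 2 introduces the statistics and their slopes. Section 3 contains the bounds, and Section 4 compares them with known efficiencies. The proofs are in two appendices.

\section{Test statistics}

We first identify the monotone analogues of \eqref{desu}. A related fact for coherent systems is in \cite{block}. Throughout, homogeneous means homogeneous of degree one, and $x/0=\infty$.

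\begin{lemma}\label{structure}
Let $\omega:(0,\infty)^m\to(0,\infty)$ be homogeneous and nondecreasing in each argument. If $\omega(X_1,\dots,X_m)\eqd X_1$ for i.i.d.\ exponential variables, then $\omega(x)=\min_jx_j/q_j$ for some $q_j\ge0$ with $\sum_jq_j=1$.
\end{lemma}

To allow mixtures of these identities we let the weights be random. A \emph{split} is a random vector $Q=(Q_1,\dots,Q_m)$, of any fixed length $m$, with $Q_j\ge0$, $\sum_jQ_j=1$ and $P(\max_jQ_j<1)>0$. It is \emph{lattice} if, for some $c>1$, its positive entries are almost surely integer powers of $c$. The following is the case $\alpha=1$, $W=1$ of \cite[Theorem 2.2]{ABM}.

\begin{charact}[Alsmeyer, Biggins and Meiners]\label{char}
Let $X,X_1,\dots,X_m$ be i.i.d., positive and independent of a non-lattice split $Q$. Then $X\eqd\min_jX_j/Q_j$ if and only if $X$ is exponential.
\end{charact}

Lattice splits, including Desu's split $\mathcal D=(\frac12,\frac12)$, admit further log-periodic solutions unless a condition at the origin is added. Our upper bounds hold for all splits.

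Given a sample from a continuous law on $(0,\infty)$, let $F_n=1-S_n$ be the empirical distribution function of $Y_i=X_i/\bar X$. Put
\[
\Delta_n^Q(x)=E_Q\prod_{j=1}^mS_n(Q_jx)-S_n(x),\qquad
\Lambda_n^Q(t)=t\int_0^\infty e^{-tx}\Delta_n^Q(x)\,dx .
\]
These are the differences of the V-empirical distribution functions, and of the V-empirical Laplace transforms, of $X$ and $\min_jX_j/Q_j$. The five types of characterization statistics in \cite{CMO} become
\begin{gather*}
J^Q_{n,a}=\Big|\int_0^\infty\Lambda_n^Q(t)e^{-at}dt\Big|,\qquad
M^Q_{n,a}=\int_0^\infty\Lambda_n^Q(t)^2e^{-at}dt,\\
L^Q_{n,a}=\sup_{t>0}|\Lambda_n^Q(t)|e^{-at},\qquad
I_n^Q=\Big|\int\Delta_n^Q\,dF_n\Big|,\qquad D_n^Q=\sup_{x>0}|\Delta_n^Q(x)|.
\end{gather*}

We work with a larger class. A seminorm $\cN$ on $l$-tuples of bounded continuous functions on $(0,\infty)$ is \emph{monotone} if
\begin{itemize}
\item $\cN(f)\le\cN(h)$ whenever $|f_i|\le h_i$ pointwise for all $i$;
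\item $\cN(f)>0$ whenever all $f_i$ are everywhere positive.
\end{itemize}
The first property implies continuity in the supremum norm. A \emph{Laplace statistic} is
\[
T_n=\cN\big(\Lambda_n^{Q^1},\dots,\Lambda_n^{Q^l}\big),
\]
with $\cN$ monotone and $Q^1,\dots,Q^l$ arbitrary splits. Examples are $J$, $\sqrt M$ and $L$, all $L^p$ norms with respect to finite measures, and sums or maxima over several tuning parameters and splits. The efficiency of $M$ means that of $\sqrt M$.

\subsection{Asymptotic properties under $H_0$}

For a function $v$ on $[0,\infty)$ write $A^Qv(x)=e^{-x}\big(v(x)-E_Q\sum_jv(Q_jx)\big)$.

\begin{theorem}\label{null}
For exponential samples, $\sqrt n\,\Delta_n^Q$ converges weakly in the supremum norm to $A^QW$, jointly for finitely many splits. Here $W$ is the centered Gaussian process with covariance $e^{\min(x,y)}-1$.
\end{theorem}

\subsection{Approximate Bahadur slope}

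Let $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $\mathcal H=L^2((0,\infty),e^{-x}dx)$, and let $\Var r=\|r\|^2-\ip r1^2$. Consider continuous laws $G_\theta$ on $(0,\infty)$ whose means tend to one as $\theta\downarrow0$. We call the family \emph{regular}, with non-constant \emph{hazard score} $r\in\mathcal H$, if
\[
\sup_x\big|1-G_\theta(x)-e^{-x}(1-\theta R(x))\big|=o(\theta),\qquad 2K(\theta)\sim\theta^2\Var r,
\]
where $R(x)=\int_0^xr$. All alternatives below are assumed regular. Define
\[
d_r^Q=A^QR,\qquad b_r^Q(t)=t\int_0^\infty e^{-tx}d_r^Q(x)\,dx,\qquad b_r=(b_r^{Q^1},\dots,b_r^{Q^l}).
\]
Let $\ell_k$ be the Laguerre polynomials, an orthonormal basis of $\mathcal H$, and put $c_k=-\ip r{\ell_k}$ for $k\ge1$.

\begin{theorem}\label{slope}
\begin{enumerate}
\item[1)] A Laplace statistic has efficiency
\begin{equation}\label{eff}
e_T(r)=\frac{\cN(b_r)^2}{\tau^2\Var r}\le1,\qquad\tau=\sup_{\|h\|\le1}\cN(b_h).
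\end{equation}
The same formula holds for $I_n^Q$ with $\cN(f)=|f(1)|$, and for $D_n^Q$ with $\sup_x|d_h^Q(x)|$ in place of $\cN(b_h)$.
\item[2)] As $a\to\infty$, the efficiencies of $J^Q_{n,a}$, $M^Q_{n,a}$ and $L^Q_{n,a}$ all tend to
\begin{equation}\label{limit}
\frac{\big(\sum_{k\ge1}c_kw_k\big)^2}{\sum_{k\ge1}c_k^2\;\sum_{k\ge1}w_k^2},\qquad w_k=E\sum_jQ_j(1-Q_j)^k.
\end{equation}
\end{enumerate}
\end{theorem}

The alternatives of \cite{CMO} are the following standard regular families. EMNW($\beta$), $\beta>1$, is the exponential mixture with negative weights.
\[
\begin{array}{llll}
&\text{density}&r(x)&c_k\\\hline
\text{Weibull}&(1+\theta)x^\theta e^{-x^{1+\theta}}&1+\log x&1/k\\
\text{gamma}&x^\theta e^{-x}/\Gamma(1+\theta)&-\int_0^1e^{x-x/q}\,dq/q&1/(k+1)\\
\text{LFR}&(1+\theta x)e^{-x-\theta x^2/2}&x&\mathbf 1\{k=1\}\\
\text{EMNW}(\beta)&(1+\theta)e^{-x}-\theta\beta e^{-\beta x}&(1-\beta)e^{(1-\beta)x}&(1-1/\beta)^{k+1}
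\end{array}
\]
The last column follows from the generating function \eqref{gen} below. We also use the Makeham family with hazard rate $1+\theta g$, where
\[
g(x)=1-2e^{-x},\qquad\Var g=\|g\|^2=\tfrac13 .
\]

\section{Bounds on efficiencies}

\subsection{Laplace statistics}

Let $\mathcal E(r)$ be the supremum of $e_T(r)$ over all Laplace statistics. Our first result says that the LFR efficiencies of the tests in \cite{CMO} cannot be raised by changing the split.

\begin{theorem}\label{best}
Fix a monotone seminorm $\cN$ of one function. Against LFR, the efficiency of $\cN(\Lambda_n^Q)$ is maximized over all splits by $Q=\mathcal D$. In particular, this holds for $I_n^Q$, and for $J^Q_{n,a}$, $M^Q_{n,a}$ and $L^Q_{n,a}$ at every $a>0$.
\end{theorem}

Next we let the seminorm vary too. Write $e_G(r)=3\ip rg^2/\Var r$. This is the efficiency of the Gini test \cite{gini}.

\begin{theorem}\label{barrier}
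Suppose that
\begin{equation}\label{class}
r'(x)=\int_{(1/2,\,2]}e^{(1-\beta)x}\rho(d\beta)
\end{equation}
for a finite positive measure $\rho$. Then every Laplace statistic satisfies
\[
e_T(r)\le e_G(r)\,e_T(g),
\]
and $\mathcal E(r)=e_G(r)$. In particular,
\[
\mathcal E(\mathrm{LFR})=\frac34,\qquad\mathcal E(\mathrm{EMNW}(\beta))=\frac{3(2\beta-1)}{(1+\beta)^2}\quad(1<\beta\le2).
\]
If $T_n$ has an exact Bahadur slope $c_T(\theta)$, then also $\limsup_{\theta\to0}c_T(\theta)/(2K(\theta))\le e_G(r)$.
\end{theorem}

Outside the class \eqref{class}, changing the split can remove the whole loss. On the triangle $\mathcal T=\{(p,q):p,q>0,\ p+q\le1\}$ put
\[
w_k(p,q)=p(1-p)^k+q(1-q)^k-(p+q)(1-p-q)^k\ \ge0 .
\]

\begin{theorem}\label{full}
\begin{enumerate}
\item[1)] Let $r$ be nondecreasing. Then $\mathcal E(r)=1$ if and only if there is a positive measure $\nu$ on $\mathcal T$ such that
\begin{equation}\label{rep}
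c_k=\int_{\mathcal T}w_k(p,q)\,d\nu(p,q)\qquad\text{for all }k\ge1.
\end{equation}
\item[2)] Let the alternative be Weibull, gamma, or EMNW($\beta$) with an integer $\beta\ge2$. For every $\varepsilon>0$ there is a non-lattice split $Q$ such that $J^Q_{n,a}$, $M^Q_{n,a}$ and $L^Q_{n,a}$ have efficiency above $1-\varepsilon$ for all large $a$. In the Weibull case $m=2$ suffices.
\item[3)] If $\beta>1$ is not an integer, then $\mathcal E(\mathrm{EMNW}(\beta))<1$.
\end{enumerate}
\end{theorem}

The splits in part 2) are familiar from other contexts. For the Weibull alternative we truncate the measure $dv/(v(1-v))$ of Aldous's beta-splitting model \cite{aldous}. For the gamma alternative we use uniform stick-breaking.

\subsection{Kolmogorov-type statistics}

For $h\in L^2(0,1)$ put
\[
Z_h(x)=\min_{c\in\mathbb R}\int_0^1(h(u)-c)^2e^{-xu}du,\qquad\Omega(h)=\inf_{x>0}\frac{e^{2x}}{x}Z_h(x).
\]

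\begin{theorem}\label{kolm}
The supremum of the efficiency of $D_n^Q$ over all splits equals
\begin{align*}
\frac{6}{\pi^2e^2}\,\Omega(\log u)&\approx0.391\quad\text{for the Weibull alternative},\\
\frac{16}{e^4}\,\Omega(u)&\approx0.099\quad\text{for LFR}.
\end{align*}
Both values are approached by non-lattice splits.
\end{theorem}

The infima are attained near $x=0.57$ and $x=0.67$. Taking $x=\frac12$ and dropping the factor $e^{-xu}$ gives the simple upper bounds $12/(\pi^2e)<0.448$ and $8/(3e^3)<0.133$.

\subsection{Other identities with two observations}

Now take any identity $\omega_1(X_1,X_2)\eqd\omega_2(X_1,X_2)$ for exponential samples, with $\omega_i$ homogeneous and $0\le\omega_i(x,y)\le C(x+y)$. Monotonicity is not required, so the Puri--Rubin identity $X_1\eqd|X_1-X_2|$ is included. Form $J$, $M$ and $L$ from the corresponding V-empirical Laplace transforms. For a fixed sample, expansion at $t=0$ shows that $a^2J$, $(a^3M/2)^{1/2}$ and $eaL$ converge as $a\to\infty$ to $|V_n|$, where
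\[
V_n=\frac1{n^2}\sum_{i,j}\Phi(Y_i,Y_j)
\]
and $\Phi$ is the symmetrization of $\omega_2-\omega_1$. Limits of this kind are studied in \cite{BGH}. These limiting statistics can exceed $3/4$ only slightly.

\begin{theorem}\label{two}
Let $\Phi$ be symmetric and homogeneous, with $|\Phi(x,y)|\le C(x+y)$. Assume that, under $H_0$, it has mean zero and a nonzero first projection. Then the efficiency of $|V_n|$ against LFR is at most
\[
\frac43-\frac{\sqrt3}{\pi}\approx0.782,
\]
and this is the supremum over all such kernels.
\end{theorem}

\section{Comparison of efficiencies}

Table \ref{tab} sets the bounds beside values reported in \cite{CMO}. The rows with $a\to\infty$ are computed from \eqref{limit}. For Desu's split $w_k=2^{-k}$, and for the split $(U,1-U)$ with $U$ uniform, $w_k=2/((k+1)(k+2))$.

\begin{table}[ht]
\centering
\caption{Local approximate Bahadur efficiencies. A dash marks a value not determined here.}\label{tab}
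\begin{tabular}{lcccc}
&Weibull&Gamma&LFR&EMNW(3)\\\hline
best of $J^{\mathcal D},M^{\mathcal D},L^{\mathcal D}$ in \cite{CMO}&0.896&0.857&0.652&0.994\\
$Q=\mathcal D$, $a\to\infty$&0.876&0.694&0.750&0.938\\
$Q=(U,1-U)$, $a\to\infty$&0.953&0.817&0.697&0.972\\
supremum over Laplace statistics&1&1&3/4&1\\\hline
$D_n^{\mathcal D}$, from \cite{CMO}&0.158&0.174&0.073&0.247\\
supremum over $D_n^Q$&0.391&--&0.099&--\\
Lilliefors, from \cite{CMO}&0.538&0.503&0.356&0.686
\end{tabular}
\end{table}

The uniform split still uses only pairs of observations. For large $a$, its Weibull efficiency exceeds that of every test tabulated in \cite{CMO} except the Weibull score test. The whole fourth row can also be approached by a single test: by \eqref{eff}, the maximum of finitely many Laplace statistics, each divided by its own $\tau$, has the largest of their efficiencies at every alternative.

The bound $3/4$ depends on the use of Laplace transforms. For the uniform split,
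\[
E\min\Big(\frac{X_1}U,\frac{X_2}{1-U}\Big)^2=2(EX_1)^2 .
\]
Comparing second moments therefore gives Greenwood's statistic, whose LFR efficiency is one \cite{survey}.

\section{Conclusion}

Within the class of monotone identities, the Laplace tests of \cite{CMO} already use the best identity against LFR, and they approach the best possible efficiency as $a\to\infty$. Against Weibull, gamma and EMNW(3) alternatives, their loss can be made arbitrarily small by changing the split. For Kolmogorov-type tests, a large loss against Weibull and LFR alternatives is unavoidable.

All these results are local and asymptotic. Identities outside the monotone class are covered only through the limiting statistics of Theorem \ref{two}. We have not found a closed form for $\mathcal E(\mathrm{EMNW}(\beta))$ at non-integer $\beta>2$.

\section*{Appendix A -- Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{null}]
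For a survival function $S(x)=e^{-x}(1-v(x))$ with $S(0)=1$, put $\Gamma S(x)=E\prod_jS(Q_jx)-S(x)$. The second partial derivatives of a product are bounded by one on $[0,1]^m$. Hence
\begin{equation}\label{lin}
\sup_x|\Gamma S(x)-A^Qv(x)|\le m^2\sup_x|S(x)-e^{-x}|^2 .
\end{equation}
The linear map $e^{-x}v\mapsto A^Qv$ is bounded in the supremum norm.

We may assume that the rate is one. Let $\hat S_n$ be the empirical survival function of the unscaled sample. By Donsker's theorem $\sqrt n(e^{-x}-\hat S_n)$ converges weakly to $e^{-x}W$, so $\sqrt n\,\Gamma\hat S_n$ converges to $A^QW$, jointly in the splits. Finally, $\Delta_n^Q(x)=\Gamma\hat S_n(\bar Xx)$. This rescaling does not affect the limit, because $\bar X\to1$ and $A^QW$ is continuous on $[0,\infty]$.
\end{proof}

The remaining proofs use the following notation. Let $f_q(x)=e^{x-x/q}$ and $f_0=0$. Since $\ip{f_p}{f_q}=pq/(p+q-pq)$, the map $q\mapsto f_q$ is continuous from $[0,1]$ to $\mathcal H$. The Laguerre generating function reads
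\begin{equation}\label{gen}
f_q=q\sum_{k\ge0}(1-q)^k\ell_k,\qquad0<q<2 .
\end{equation}
With $s=1/(1+t)$, integration by parts gives $\int_0^\infty e^{-(1+t)x}R(qx)\,dx=s\ip r{f_{sq}}$. Therefore
\begin{equation}\label{drift}
b_r^Q(t)=(1-s)\ip r{\psi_s^Q}=(1-s)\sum_{k\ge1}c_kw_k^Q(s),
\end{equation}
where
\[
\psi_s^Q=f_s-E\sum_jf_{sQ_j},\qquad w_k^Q(s)=E\sum_jsQ_j\big[(1-sQ_j)^k-(1-s)^k\big]>0 .
\]
Put $\psi_{p,q}=f_{p+q}-f_p-f_q=-\sum_{k\ge1}w_k(p,q)\ell_k$. Then $\psi_{1/2,1/2}=g$, and telescoping gives
\begin{equation}\label{tele}
\psi_s^Q=E\sum_{j=2}^m\psi_{s(Q_1+\dots+Q_{j-1}),\,sQ_j}.
\end{equation}
The coefficients $c_k$ of $g$ are $2^{-k}$. So $b_g^Q>0$ everywhere, and hence $\cN(b_g)>0$ and $\tau>0$.

\begin{proof}[Proof of Theorem \ref{slope}]
1) A continuous seminorm of a centered Gaussian element has logarithmic tail $\sim-u^2/(2\tau^2)$, where $\tau$ is the supremum of the seminorm over the Cameron--Martin unit ball \cite[Section 3.1]{LT}. For $W$ this ball is $\{\int_0^xh:\|h\|\le1\}$. By Theorem \ref{null}, this gives the stated $\tau$.

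Let $\mu_\theta$ be the mean of $G_\theta$. Under $G_\theta$, the Glivenko--Cantelli theorem and \eqref{lin} show that, almost surely and uniformly in $x$,
\[
\Delta_n^Q(x)\to\Gamma(1-G_\theta)(\mu_\theta x)=\theta d_r^Q(x)+o(\theta).
\]
Here we used that $d_r^Q$ is continuous on $[0,\infty]$, because $|R(x)|\le\|r\|e^{x/2}$. Thus $b(\theta)=\theta\cN(b_r)+o(\theta)$, which proves the formula. Adding a constant to $r$ does not change $b_r$, so $e_T\le1$. The argument for $D_n^Q$ is the same. For $I_n^Q$, the uniform limits above are integrated against measures tending weakly to $e^{-x}dx$, which corresponds to $t=1$.

2) By \eqref{drift}, $b_h^Q(t)=t\ip h{s\psi_s^Q}$. Hence $|b_h^Q(t)-t\ip h{\psi_1^Q}|\le t\eta(t)\|h\|$, where $\eta$ is bounded and $\eta(0+)=0$. Let $\cN_a$ be any of the three seminorms. The substitution $t\to t/a$ shows that $\cN_a(t\eta(t))/\cN_a(t)\to0$. So $\cN_a(b_h^Q)/\cN_a(t)\to|\ip h{\psi_1^Q}|$ uniformly in $\|h\|\le1$. The efficiency therefore tends to $\ip r{\psi_1^Q}^2/(\|\psi_1^Q\|^2\Var r)$, which is \eqref{limit}.
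\end{proof}

\begin{proof}[Proof of Theorem \ref{best}]
Let $\kappa=E\sum_jQ_j(1-Q_j)>0$. We have
\[
w_k^Q(s)=s^2E\sum_jQ_j(1-Q_j)P_k(Q_j),\qquad P_k(q)=\sum_{i=0}^{k-1}(1-sq)^i(1-s)^{k-1-i}.
\]
The polynomial $P_k$ is convex and nonincreasing on $[0,1]$. Moreover,
\[
\sum_jQ_j^2(1-Q_j)=\sum_{i<j}Q_iQ_j(Q_i+Q_j)\le\sum_{i<j}Q_iQ_j=\frac12\sum_jQ_j(1-Q_j).
\]
So the probability measure $\kappa^{-1}E\sum_jQ_j(1-Q_j)\delta_{Q_j}$ has mean at most $\frac12$. By Jensen's inequality,
\[
w_k^Q(s)\ge s^2\kappa P_k(\tfrac12)=2\kappa\,w_k^{\mathcal D}(s),
\]
with equality for $k=1$.

For LFR only $c_1$ is nonzero, so $b_r^Q=2\kappa b_r^{\mathcal D}$. For any $h\in\mathcal H$, let $h^*$ be obtained by replacing its coefficients $c_k$ by $|c_k|$. Then $\|h^*\|=\|h\|$ and $2\kappa|b_h^{\mathcal D}|\le b_{h^*}^Q$. Monotonicity of $\cN$ gives $\tau_Q\ge2\kappa\tau_{\mathcal D}$, and the claim follows from \eqref{eff}.
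\end{proof}

\begin{proof}[Proof of Theorem \ref{barrier}]
Let $(p,q)\in\mathcal T$ and $s=p+q$. Integration by parts gives
\[
\ip r{\psi_{p,q}}=\int_0^\infty r'(x)\big(se^{-x/s}-pe^{-x/p}-qe^{-x/q}\big)dx=\int B_{\beta-1}(p,q)\,\rho(d\beta),
\]
where, for $-\frac12<\delta\le1$,
\[
B_\delta(p,q)=\frac{s^2}{1+\delta s}-\frac{p^2}{1+\delta p}-\frac{q^2}{1+\delta q}
=\frac{pq\,(2+\delta s)}{(1+\delta s)(1+\delta s+\delta^2pq)}>0 .
\]
We claim that $B_\delta/B_1$ is largest at $p=q=\frac12$. For fixed $s$ it is proportional to $(1+s+y)/(1+\delta s+\delta^2y)$, where $y=pq$. The derivative in $y$ has the sign of
\[
1+\delta s-\delta^2(1+s)=(1-\delta)(1+\delta+\delta s)\ge0 .
\]
So the maximum for fixed $s$ is at $p=q=s/2$, where the ratio equals
\[
\frac{(1+s)(2+s)}{(1+\delta s)(2+\delta s)} .
\]
This is nondecreasing in $s$, which proves the claim.

Since $B_1(\frac12,\frac12)=\frac16$ and $\ip g{\psi_{p,q}}=2B_1(p,q)$, integration against $\rho$ yields
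\[
0\le\ip r{\psi_{p,q}}\le3\ip rg\ip g{\psi_{p,q}} .
\]
By \eqref{drift} and \eqref{tele}, $0\le b_r^Q\le3\ip rg\,b_g^Q$ for every split. Hence
\begin{equation}\label{dom}
\cN(b_r)\le3\ip rg\,\cN(b_g).
\end{equation}
As $\Var g=\frac13$, this is the inequality $e_T(r)\le e_G(r)e_T(g)$. For $Q=\mathcal D$ we have $\psi_1^Q=g$, so the limit \eqref{limit} is $e_G(r)$. Therefore $\mathcal E(r)=e_G(r)$. The two examples correspond to point masses $\rho$, at $1$ and at $\beta$. For a unit mass at $\beta$ we have $\ip rg=1/(\beta(1+\beta))$ and $\Var r=1/(\beta^2(2\beta-1))$, which gives their values.

For exact slopes we use the change of measure behind the Bahadur--Raghavachari inequality (see \cite[Ch.~1]{book}). Fix $\lambda>3\ip rg$, and let $\tilde G_\theta$ have hazard rate $1+\lambda\theta g$. Its Kullback--Leibler distance from the standard exponential law is $\tilde K(\theta)\sim\lambda^2\theta^2/6$. By \eqref{dom} and $\cN(b_g)>0$, the almost sure limits of $T_n$ under $G_\theta$ and $\tilde G_\theta$ satisfy $b(\theta)<\tilde b(\theta)$ for small $\theta$.

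Take $u$ strictly between them. The event $\{T_n\ge u\}$ has probability tending to one under $\tilde G_\theta$, so Stein's lemma gives
\[
\liminf_n n^{-1}\log P_{H_0}(T_n\ge u)\ge-\tilde K(\theta).
\]
Under $G_\theta$ we eventually have $T_n<u$, so the attained level is at least $P_{H_0}(T_n\ge u)$. Thus $c_T(\theta)\le2\tilde K(\theta)$. It remains to let $\theta\to0$ and then $\lambda\downarrow3\ip rg$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
1) We may assume $\ip r1=0$. Let $\mathcal C\subset\mathcal H$ be the closed convex cone generated by the $\psi_{p,q}$, and let $\hat r$ be the point of $\mathcal C$ nearest to $r$. By the standard properties of projections onto cones, $\ip{r-\hat r}{\hat r}=0$ and $\ip{r-\hat r}{\psi_{p,q}}\le0$. Since $\ip r{f_q}/q=\int r(qx)e^{-x}dx$ is nondecreasing in $q$, we also have $\ip r{\psi_{p,q}}\ge0$. By \eqref{tele}, $0\le b_r\le b_{\hat r}$, and so $e_T(r)\le\|\hat r\|^2/\|r\|^2$.

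Conversely, finite sums $\psi=\sum_i\alpha_i\psi_{p_i,q_i}$ with $\alpha_i>0$ and $s_i=p_i+q_i<1$ are dense in $\mathcal C$. With $Q^i=(p_i,q_i)/s_i$, the Laplace statistic
\[
\Big|\sum_i\frac{\alpha_i}{1-s_i}\Lambda_n^{Q^i}\Big(\frac1{s_i}-1\Big)\Big|
\]
has efficiency $\ip r\psi^2/(\|\psi\|^2\|r\|^2)$. Hence $\mathcal E(r)=\|\hat r\|^2/\|r\|^2$, which equals one exactly when $r\in\mathcal C$.

Suppose that \eqref{rep} holds. Since $w_1(p,q)=2pq$, we have $\int pq\,d\nu<\infty$. So $\nu$ is finite on $\{pq\ge\varepsilon\}$, and $\int_{pq\ge\varepsilon}\psi_{p,q}\,d\nu\in\mathcal C$. The coefficients of these functions increase to $c_k$ as $\varepsilon\downarrow0$, so $r\in\mathcal C$.

Suppose that $r\in\mathcal C$, say $r=\lim_i\int\psi_{p,q}\,d\nu_i$ with $\nu_i$ finitely supported. The masses of $pq\,\nu_i$ tend to $c_1/2$, so a subsequence converges weakly to a measure $\bar\nu$ on the closed triangle. Each $w_k(p,q)/(pq)$ is a polynomial, nonnegative there, and therefore $c_k=\int w_k/(pq)\,d\bar\nu$. On the side $p=0$ this polynomial equals
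\[
\frac{1-(1-q)^k}{q}+k(1-q)^{k-1}\ge1,
\]
and likewise on $q=0$. Thus $\bar\nu\{pq=0\}\le c_k\to0$, and $\nu=\bar\nu/(pq)$ satisfies \eqref{rep}.

\medskip
2) By \eqref{limit}, it suffices to make a multiple of $(w_k)$ close to $(c_k)$ in $\ell^2$.

\emph{Weibull.} Take $Q=(V,1-V)$, where $V$ has density proportional to $1/(v(1-v))$ on $[\delta,1-\delta]$. Then $w_k$ is proportional to
\[
\frac12\int_\delta^{1-\delta}\big((1-v)^{k-1}+v^{k-1}\big)dv=\frac{(1-\delta)^k-\delta^k}{k},
\]
which increases to $1/k$ as $\delta\downarrow0$.

\emph{Gamma.} With independent uniform $U_i$, take $Q_j=U_1\cdots U_{j-1}(1-U_j)$ for $j<m$ and $Q_m=U_1\cdots U_{m-1}$. For $j<m$ the density of $Q_j$ is $(-\log q)^{j-1}/(j-1)!$, and the sum of these densities over all $j\ge1$ is $1/q$. Passing from $m$ to $m+1$ divides the last part in two, which increases $w_k$ because $w_k(p,q)\ge0$. Since $EQ_m\to0$, we get $w_k\uparrow\int_0^1(1-q)^kdq=1/(k+1)$.

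\emph{EMNW($\beta$).} The split into $\beta$ equal parts has $w_k=(1-1/\beta)^k$. Replacing it with a small probability by $(U,1-U,0,\dots,0)$ makes it non-lattice and changes $(w_k)$ arbitrarily little.

\medskip
3) Suppose that $\mathcal E=1$. By part 1), $(1-1/\beta)^k=\int w_k\,d\nu$ for some $\nu\ge0$ with $\int pq\,d\nu<\infty$. This says that
\begin{equation}\label{sub}
\beta\phi(1/\beta)-\phi(1)=\int\big[\phi(p)+\phi(q)-\phi(p+q)\big]d\nu
\end{equation}
for $\phi(q)=q(1-q)^k$, $k\ge1$. The case $k=0$ is trivial, so \eqref{sub} holds for all polynomials vanishing at zero. The integrand is at most $pq\sup|\phi''|$ in absolute value, so \eqref{sub} extends to all $\phi\in C^2[0,1]$ with $\phi(0)=0$.

Take $\phi(q)=E|\sin(\pi\beta Vq)|$, where $V$ has a smooth density supported in a short interval around $1$. Near zero the absolute value can be dropped, and away from zero $\phi$ is a multiplicative convolution with a smooth function. So $\phi$ is smooth. It is also subadditive, which makes the right side of \eqref{sub} nonnegative. As the interval shrinks, the left side tends to $-|\sin\pi\beta|$. Hence $\beta$ is an integer.
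\end{proof}

\begin{proof}[Proof of Theorem \ref{kolm}]
\emph{Upper bound.} Put $\chi(u)=1-E\#\{j:Q_j>u\}$ for $0<u<1$. Then $\int_0^1\chi=0$ and
\[
d_r^Q(x)=e^{-x}\int_0^xr(y)\chi(y/x)\,dy .
\]
Maximizing over the unit ball of $\mathcal H$, we get
\[
\tau^2=\sup_{x>0}\sigma_\chi^2(x),\qquad\sigma_\chi^2(x)=xe^{-2x}\int_0^1\chi(u)^2e^{xu}du .
\]
For the Weibull alternative $d_r^Q(x)=xe^{-x}\int_0^1h\chi$ with $h(u)=\log u$. For LFR, $d_r^Q(x)=x^2e^{-x}\int_0^1h\chi$ with $h(u)=u$. Hence the efficiency is
\begin{equation}\label{ratio}
C_h\,\frac{\big(\int_0^1h\chi\big)^2}{\sup_x\sigma_\chi^2(x)},
\end{equation}
where $C_h$ equals $6/(\pi^2e^2)$ and $16/e^4$, respectively. Since $\int\chi=0$, the Cauchy--Schwarz inequality gives $(\int h\chi)^2\le Z_h(x)\int\chi^2e^{xu}du$ for every $x$. So \eqref{ratio} is at most $C_h\Omega(h)$.

\emph{The extremal function.} As $Z_h(x)\ge e^{-x}Z_h(0)$, the infimum defining $\Omega(h)$ is attained at some $x_0$. Let $c_0$ be the minimizing constant in $Z_h(x_0)$, and put
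\[
\chi_0(u)=(h(u)-c_0)e^{-x_0u}.
\]
Then $\int\chi_0=0$ and $\int h\chi_0=\int\chi_0^2e^{x_0u}du=Z_h(x_0)$.

Let $\bar u(x)$ be the mean of the density on $(0,1)$ proportional to $\chi_0^2e^{xu}$. We have $Z_h'(x_0)=-\bar u(x_0)Z_h(x_0)$, so stationarity at $x_0$ gives
\begin{equation}\label{foc}
1/x_0-2+\bar u(x_0)=0 .
\end{equation}
The logarithmic derivative of $\sigma^2_{\chi_0}$ is $1/x-2+\bar u(x)$. It is negative for $x\ge1$. It is strictly decreasing on $(0,1]$, because $\bar u'$ is a variance on $(0,1)$ and so is at most $\frac14$. Thus $x_0<1$ and $x_0$ maximizes $\sigma^2_{\chi_0}$. Consequently \eqref{ratio} equals $C_h\Omega(h)$ at $\chi_0$.

\emph{Realization by splits.} We first show that
\[
\chi_0'(u)=e^{-x_0u}\big[h'(u)-x_0(h(u)-c_0)\big]
\]
is positive and decreasing. The bracket decreases, so it suffices to check that it is positive at $u=1$. For $h(u)=u$ its value is $1-x_0(1-c_0)$, which is positive since $c_0>0$ and $x_0<1$.

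For $h=\log$ its value is $1-x_0d$, where
\[
0<d=-c_0=\frac{\int_0^1e^{-x_0u}\log(1/u)\,du}{\int_0^1e^{-x_0u}du}\le\frac{x_0}{1-e^{-x_0}}<1.6 .
\]
Removing the decreasing factor $e^{-x_0u}$ from a density increases its mean, so
\[
\bar u(x_0)\le\frac{\int_0^1u(\log u+d)^2du}{\int_0^1(\log u+d)^2du}=\frac{d^2-d+\frac12}{2(d^2-2d+2)}\le\frac47 .
\]
The last step is the inequality $d^2-9d+12.5\ge0$, valid for $d\le1.6$. Now \eqref{foc} gives $x_0\le0.7$, and $x_0d\le0.49/(1-e^{-0.7})<1$.

In both cases $\mu=\chi_0'/\chi_0(1)$ is positive and decreasing, and integration by parts gives $\int_0^1u\mu(u)\,du=1$. Lemma \ref{pack} in Appendix B supplies a random finite sequence whose function $\chi$ is $1-\int_u^1\mu=\chi_0/\chi_0(1)$. Replace this sequence by $(1)$ whenever it has more than $m$ terms, and pad with zeros. For large $m$ this is a split. It is non-lattice, since its entries in $(0,1)$ have no atoms.

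The functions $\chi$ of these splits are dominated by $1+\int_u^1\mu\in L^2(0,1)$, so they converge to $\chi_0/\chi_0(1)$ in $L^2$ as $m\to\infty$. The expression \eqref{ratio} is invariant under scaling of $\chi$. It is continuous at every nonzero $\chi\in L^2$, because $\sup_x\sigma_\chi(x)$ is a norm bounded by the $L^2$ norm. The efficiencies therefore tend to $C_h\Omega(h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
\emph{Reduction.} Let $X_1,X_2$ be independent standard exponential variables, and let $\varphi(x)=E\Phi(x,X_2)=\sum_ka_k\ell_k(x)$. Scaling the sample only divides $V_n$ by $\bar X$. So the null limiting variance is $4\|\varphi\|^2$, and the limit under LFR is $2\theta\ip\varphi{x-x^2/2}+o(\theta)$. As $x-x^2/2=\ell_1-\ell_2$, the efficiency is $(a_1-a_2)^2/\|\varphi\|^2$.

For $\beta$ near one, \eqref{gen} gives
\[
\Psi(\beta):=E\Phi(X_1/\beta,X_2)=\sum_ka_kz^k,\qquad z=1-1/\beta .
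\]
Symmetry and homogeneity imply $\Psi(1/\beta)=\beta\Psi(\beta)$. We have $a_0=0$, and differentiation at $\beta=1$ gives $a_1=0$. Write $\Psi=z^2B(z)$. Then $B$ lies in the Hardy space $H^2$ of the unit disc, the efficiency is $B(0)^2/\|B\|_{H^2}^2$, and near zero
\begin{equation}\label{sym}
B\Big(\frac z{z-1}\Big)=(1-z)B(z).
\end{equation}

\emph{Upper bound.} The function
\[
z(v)=\frac{\sin(v/2)}{\sin(v/2+\pi/3)},\qquad\text{with}\quad\sqrt{z'(v)}=\frac{3^{1/4}}{2\sin(v/2+\pi/3)},
\]
maps the strip $-\pi/3<\operatorname{Re}v<2\pi/3$ conformally onto the disc. Put $F(v)=B(z(v))\sqrt{z'(v)}$. This identifies $H^2$ with the Hardy space of the strip. By the Paley--Wiener theorem, the latter consists of the functions $F(v)=\int_{\mathbb R}e^{\xi v}\hat F(\xi)\,d\xi$ for which
\[
\|B\|_{H^2}^2=\int_{\mathbb R}|\hat F(\xi)|^2\big(e^{4\pi\xi/3}+e^{-2\pi\xi/3}\big)d\xi<\infty .
\]
We have $1-z(v)=\sin(\pi/3-v/2)/\sin(\pi/3+v/2)$ and $z(-v)=z(v)/(z(v)-1)$. So \eqref{sym} says exactly that $F$ is even near zero, or equivalently that $\hat F$ is even. The weight can then be replaced by its even part, $2\cosh(\pi\xi)\cosh(\pi\xi/3)$. Since $B(0)=3^{1/4}\int\hat F$, the Cauchy--Schwarz inequality and the substitution $y=\tanh(\pi\xi/3)$ give
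\[
\frac{B(0)^2}{\|B\|_{H^2}^2}\le\int_0^\infty\frac{\sqrt3\,d\xi}{\cosh(\pi\xi)\cosh(\pi\xi/3)}
=\frac{3\sqrt3}\pi\int_0^1\frac{1-y^2}{1+3y^2}\,dy=\frac43-\frac{\sqrt3}\pi .
\]

\emph{Sharpness.} Let $\mathcal S$ be the closed subspace of functions in $H^2$ that have real coefficients and satisfy \eqref{sym}. Equality holds above for the element of $\mathcal S$ with $1/\hat F(\xi)=\cosh(\pi\xi)\cosh(\pi\xi/3)$. It remains to show that admissible kernels give a dense subset of $\mathcal S$.

For $0<u<1$, the symmetrization of $\min(x/u,\,y/(1-u))-x$ is admissible. It has
\[
2\Psi(\beta)=\frac1{\beta u+1-u}+\frac1{\beta(1-u)+u}-\frac1\beta-1,
\]
which corresponds to
\[
B_u(z)=-\frac{u(1-u)}2\Big(\frac1{1-uz}+\frac1{1-(1-u)z}\Big).
\]
If $B\in\mathcal S$ is orthogonal to every $B_u$, then $B(u)+B(1-u)=0$ on $(0,1)$. The reflection $v\mapsto2\pi/3-v$ sends $z$ to $1-z$ and preserves $\sqrt{z'}$. Hence $F(\pi/3+\cdot)$ is odd, and so is $e^{\pi\xi/3}\hat F(\xi)$. As $\hat F$ is even, $\hat F=0$. The linear span of the $B_u$ is therefore dense in $\mathcal S$.
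\end{proof}

\section*{Appendix B -- Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{structure}]
Monotonicity and homogeneity make $\omega$ continuous on $(0,\infty)^m$. The set $\mathcal A=\{\omega>1\}$ has probability $e^{-\lambda}$ for an exponential sample of any rate $\lambda$. Let $s=\inf_{\mathcal A}\sum_jx_j$.

With each of its points, $\mathcal A$ contains the orthant above that point. Hence $e^{-\lambda s}\le e^{-\lambda}$ and $s\ge1$. On the other hand,
\[
e^{-\lambda}\le P\Big(\sum_jX_j\ge s\Big)=e^{-\lambda s}\sum_{i<m}\frac{(\lambda s)^i}{i!},
\]
and $\lambda\to\infty$ gives $s\le1$.

Let $q$ be a limit point of a minimizing sequence, so that $\sum_jq_j=1$. The open orthant above $q$ lies in $\mathcal A$. By homogeneity, $\omega(x)\ge\min_jx_j/q_j$. The two sides have the same law for exponential samples. They therefore agree almost everywhere, and by continuity everywhere.
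\end{proof}

The last lemma is known in the theory of bin packing, where it says that decreasing densities allow perfect packing (see \cite{loulou}, \cite{rhee}). We include a proof.

\begin{lemma}\label{pack}
Let $\mu\ge0$ be nonincreasing on $(0,1)$, with $\int_0^1u\mu(u)\,du=1$. There is a random finite sequence $(Q_j)$ of nonnegative numbers with sum one such that $E\#\{j:Q_j>u\}=\int_u^1\mu$ for $0<u<1$.
\end{lemma}

\begin{proof}
Call a measure on $(0,1]$ packable if it equals $\int\sum_j\delta_{q_j}\,\Pi(dq)$ for some measure $\Pi$ on finite sequences with sum one. The total mass of $\Pi$ is then the first moment of that measure. So it suffices to show that $\mu(u)\,du$ is packable. Sums and mixtures of packable measures are packable.

For $U$ uniform on $(0,1)$, the vectors $(U,1-U)$ and $(U,\{U+\frac12\},\{-2U\})$ have uniform coordinates and constant sums; here braces denote fractional parts. Concatenating such vectors gives $k$ uniform variables with sum $k/2$, for every $k\ge2$. After an affine change, we see that Lebesgue measure on any subinterval of $[0,1]$ centered at $1/k$ is packable.

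For $0<b\le1$ put $k=\lfloor2/b\rfloor\ge2$ and $b'=2/k-b$. Then $0\le b'<b/2$, and $(b',b]$ is centered at $1/k$. Iteration shows that Lebesgue measure on $(0,b]$ is packable. A nonincreasing density is a mixture of the indicators of such intervals.
\end{proof}

\end{document}
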